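\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\x}{\bm{x}}
\newcommand{\xr}{\bm{x}_{\mathrm{ref}}}
\newcommand{\xh}{\hat{\bm{x}}}
\newcommand{\z}{\bm{z}}
\newcommand{\At}{\bm{A}_{\bm{\theta}}}
\newcommand{\son}{\sigma_{\mathrm{on}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}

\title{Gaussian Process-Based Learning Control with Fixed Gains and an Optimal Number of Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process model of an unknown nonlinearity can be refined over repeated episodes until a controller based on it tracks a reference with a prescribed accuracy $\bar e$. The existing guarantee for this approach requires $\mathcal{O}(\log(1/\bar e))$ episodes and feedback gains which diverge as $\bar e\to0$. We show that $\mathcal{O}(\log\log(1/\bar e))$ episodes suffice for periodic references, with noisy measurements and any fixed stabilizing gain. For Mat\'ern priors of smoothness $\nu>1$ and references which never come to rest, we determine the optimal number of episodes up to an additive constant: it is $\log\log(1/\bar e)/\log(\nu+1/2)$, whatever the state dimension. The upper bound is attained by the posterior mean together with a vanishing probing signal. The lower bound holds for every scheme with bounded gains, feedforward inputs and episode length, even if it measures without noise. We also determine how many episodes are saved by larger gains.
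\end{abstract}

\begin{IEEEkeywords}
Gaussian processes, data-driven control, episodic learning, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} a part of the dynamics of a plant is unknown, it can be learned from measurements and canceled by the controller. Gaussian process (GP) regression \cite{RW} is attractive for this purpose, since its error bounds \cite{Srinivas,Lederer19} translate into tracking guarantees. The quality of these guarantees depends on where the training data lie \cite{Lederer21}. This causes a circular dependency: accurate tracking needs data close to the reference, and collecting such data needs accurate tracking.

The circle can be broken by updating the model on-line \cite{Umlauft}, or by alternating between experiments and off-line training. Lederer, Umlauft and Hirche \cite{Source} analyze the second approach for linear systems with an unknown input nonlinearity. Their main result \cite[Theorem~6]{Source} reduces the tracking error bound by a factor $\xi<1$ in each episode, so that accuracy $\bar e$ is reached after $\mathcal{O}(\log(1/\bar e)/\log(1/\xi))$ episodes. The contraction is produced by the feedback, whose decay rate must grow with $1/\xi$ and with $\sqrt{\log(1/\bar e)}$. The sampling time shown to be sufficient is of order $\bar e^3$ \cite[Proposition~3]{Source}.

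Several neighboring fields address related questions. Iterative learning control improves a feedforward signal from trial to trial \cite{Arimoto}. It has been accelerated by Newton-type and secant-type updates \cite{Avrachenkov,XuTan}, and combined with GP models \cite{Meindl,Nigam} and dither signals \cite{LiXu}. Model-based reinforcement learning with GPs provides sublinear regret bounds \cite{Curi,Treven}. In bandit problems, doubly logarithmic numbers of batches are well known \cite{Perchet,LiScarlett,Ma}, but there the learner may query any point, whereas the unknown function in a control problem pushes the state away from the points at which it should be measured. To the best of our knowledge, none of these works lowers the episode count of \cite{Source} in its setting or bounds it from below.

\subsection{Contribution and Structure}

The main contribution of this article is the determination of the number of episodes needed for accuracy $\bar e$. For a Mat\'ern prior with $\nu>1$ and a periodic reference which never comes to rest, it is
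\begin{align}\label{eq:main}
\frac{\log\log(1/\bar e)}{\log(\nu+1/2)}+\mathcal{O}(1).
\end{align}
The upper bound (Theorem~\ref{th:upper}) holds for every fixed stabilizing gain and uses $\mathcal{O}(\bar e^{-2}\log^8(1/\bar e))$ noisy samples in total. A doubly logarithmic bound also holds for every stationary kernel with a finite spectral moment of some order above two. The lower bound (Theorem~\ref{th:lower}) holds with high probability under the prior and is not restricted to GP-based controllers. If gains up to $G$ are allowed, the optimal number is obtained by replacing $\log(1/\bar e)$ in \eqref{eq:main} with $\log(1/\bar e)/\log G$ (Corollary~\ref{cor:tradeoff}).

The system class, the compensating controller and the episodic framework are those of \cite{Source}. In contrast to that work, we add a probing signal, let each episode last a fixed number of periods, and train on observer states. The additive constant in \eqref{eq:main} is not optimized and can be large.

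Section~\ref{sec:prob} states the problem. Section~\ref{sec:data} makes Bayesian bounds applicable to closed-loop data, and Section~\ref{sec:var} bounds the learning error after an episode with probing. The algorithm is analyzed in Section~\ref{sec:upper} and shown to be optimal in Section~\ref{sec:lower}. Section~\ref{sec:conc} concludes.

\subsection{Notation}

Bold symbols denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\B(\x,r)$ is a closed ball. We write $|\cdot|$ for the cardinality of a finite set and the Lebesgue measure of a subset of $\R$, and $\log_p^+a=\max\{0,\log a/\log p\}$. The zero-order hold signal of samples $a_n$ is $[a_n]$. Positive constants $C,c$ may change from line to line. They depend only on the known problem data, i.e., the linear system, the fixed gain, the reference, the prior and its order $p$, the noise variance and the confidence level.

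\section{Preliminaries and Problem Setting}\label{sec:prob}

\subsection{Gaussian Process Regression}

Let $f\sim\mathcal{GP}(0,k)$ on $\R^d$, and let $\bm y$ contain values of $f$ at fixed inputs, perturbed by independent $\mathcal{N}(0,\son^2)$ noise with $\son>0$. The posterior is a GP with mean
\begin{align}\label{eq:mean}
\mu(\x)=\bm k^T(\x)(\bm K+\son^2\bm I)^{-1}\bm y,
\end{align}
where $\bm K$ is the kernel matrix of the inputs and $\bm k(\x)$ contains their covariances with $\x$. We consider stationary kernels $k(\x-\x')=\int \mathrm{e}^{\mathrm{i}\bm\omega^T(\x-\x')}S(\mathrm d\bm\omega)$ and use three standard facts.

(F1) The posterior variance of a linear functional of $f$ is at most the prior mean squared error of any estimator which is linear in $\bm y$. In particular, it is at most the prior variance \cite{RW}.

(F2) Let $Z$ be a continuous centered GP on a compact subset of a fixed ball, with standard deviation at most $a\le1/2$ and $E|Z(\x)-Z(\x')|^2\le C\|\x-\x'\|^{2\alpha}$ for a fixed $\alpha>0$. Then Dudley's bound and the Borell-TIS inequality \cite[Theorems 1.3.3 and 2.1.1]{AT} give
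\begin{align*}
P\big(\sup|Z|\ge Ca\sqrt{\log(1/a)}+au\big)\le2\mathrm e^{-u^2/2},\qquad u\geq 0.
\end{align*}

(F3) A Mat\'ern kernel of smoothness $\nu$ is a multiple of $\int_0^\infty u^{\nu-1}\exp(-u-\x^T\bm W\x/u)\,\mathrm du$, where $\bm W$ is positive definite. Its spectral density is bounded above and below by multiples of $(1+\|\bm\omega\|^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{\nu+d/2}(\R^d)$ with an equivalent norm \cite{RW,Wendland}.

\subsection{Problem Formulation}

As in \cite{Source}, the plant and the reference obey
\begin{align}\label{eq:sys}
\dot\x=\bm A\x+\bm b(u+f(\x)),\qquad \dot{\x}_{\mathrm{ref}}=\bm A\xr+\bm b\,r_{\mathrm{ref}},
\end{align}
with known $\bm A\in\R^{d\times d}$, $\bm b\in\R^d$ and unknown $f$. The tracking error is $\bm e=\x-\xr$.

\begin{assumption}\label{as:sys}
The pair $(\bm A,\bm b)$ is controllable, and $\bm\theta$ is a fixed gain for which $\At=\bm A-\bm b\bm\theta^T$ is Hurwitz. The signals $\xr$ and $r_{\mathrm{ref}}$ are continuous and $T$-periodic.
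\end{assumption}

Periodicity allows finite episodes to be informative for all times. It includes references on a finite horizon, since controllability allows us to close them by a segment leading back to $\xr(0)$.

\begin{assumption}\label{as:gp}
The function $f$ is drawn from $\mathcal{GP}(0,k)$, and an order $p>1$ is given by one of the following conditions:
\begin{itemize}
\item[(a)] $\int\|\bm\omega\|^{2p}S(\mathrm d\bm\omega)<\infty$;
\item[(b)] $k$ is a Mat\'ern kernel with $\nu>1$, $\dot{\x}_{\mathrm{ref}}(t)\ne\bm0$ for all $t$, and $p=\nu+1/2$.
\end{itemize}
\end{assumption}

Condition (a) holds for the squared exponential kernel with every $p$, and for Mat\'ern kernels with $p<\nu$. Under either condition we can fix $0<\alpha\le\min\{1,p-1\}$ such that $S$ has a finite moment of order $2+2\alpha$. Then
\begin{align}\label{eq:holder}
E\|\nabla f(\x)-\nabla f(\x')\|^2\le C\|\x-\x'\|^{2\alpha},
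\end{align}
and $f$ has continuously differentiable sample paths. By stationarity, (F2) on unit cubes and the Borel-Cantelli lemma, we have almost surely
\begin{align}\label{eq:growth}
\sup_{\|\x\|\le R}\big(|f(\x)|+\|\nabla f(\x)\|\big)=o(R),\qquad R\to\infty.
\end{align}
Hence, all closed loops considered below have unique global solutions.

Given $\bar e>0$ and $\delta\in(0,1)$, the goal is to learn a model $\mu$ in as few episodes as possible, such that the controller
\begin{align}\label{eq:final}
u=-\bm\theta^T\bm e+r_{\mathrm{ref}}-\mu(\x)
\end{align}
with $\bm e(0)=\bm0$ achieves
\begin{align}\label{eq:goal}
P\big(\|\bm e(t)\|\le\bar e\ \ \forall t\ge0\big)\ge1-\delta.
\end{align}
This leads to three subproblems.

\subsubsection{Error Bounds for Closed-Loop Data}
The visited states depend on $f$ through \eqref{eq:sys}. They carry information which \eqref{eq:mean} ignores, so Bayesian bounds for fixed inputs do not apply directly.

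\subsubsection{Data Generation with a Fixed Gain}
If the gain is fixed, it need not dominate the slope of $f-\mu$. The data must therefore also reveal how $f$ varies away from the trajectory.

\subsubsection{Limits of Episodic Learning}
To prove optimality, we must show that every scheme leaves parts of the reference unexplored, and quantify their size.

\section{Bayesian Error Bounds for Closed-Loop Data}\label{sec:data}

\subsection{Observer-Based Training Data}

We denote the response of the nominal closed loop to a scalar signal $w$ and its gain by
\begin{align*}
(\Hc w)(t)=\int_0^t\mathrm e^{\At(t-t')}\bm b\,w(t')\,\mathrm dt',\qquad \Gamma=\int_0^\infty\|\mathrm e^{\At t}\bm b\|\,\mathrm dt.
\end{align*}
Every episode starts at $\xr(0)$ and lasts $T_p=(D+1)T$, where
\begin{align*}
q=\lceil p\rceil-1,\qquad D=\binom{q+d}{d}.
\end{align*}
Episode $i$ has a deterministic amplitude $h_i\in(0,h_0]$, and we write $\ell_i=\log(1/h_i)$. Until the end of Section~\ref{sec:upper}, $h_0$ is assumed to be sufficiently small in terms of the problem data. The constants $C,c$ do not depend on it. The applied input is
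\begin{align}\label{eq:ctrl}
u=-\bm\theta^T\bm e+r_{\mathrm{ref}}+h_iv(t)-\hat f_i(t,\x),
\end{align}
where $v$ is a fixed probing signal with response $\bm\psi=\Hc v$. The compensation $\hat f_i$ is determined by the training targets of earlier episodes. With $g=f-\hat f_i$, we have $\bm e=h_i\bm\psi+\Hc g(\cdot,\x(\cdot))$.

We take $n_i=\lceil h_i^{-2p}\rceil$ samples per period at the times $t_n=nT_s$, where $T_s=T/n_i$. They consist of $\x_n=\x(t_n)$ and $y_n=f(\x_n)+\epsilon_n$ with independent $\epsilon_n\sim\mathcal N(0,\son^2)$. From them we compute
\begin{align}
\xh&=\xr+h_i\bm\psi+\Hc[y_n-\hat f_i(t_n,\x_n)],\qquad \xh_n=\xh(t_n),\label{eq:obs}\\
\hat y_n&=y_n-\hat f_i(t_n,\x_n)+\hat f_i(t_n,\xh_n).\label{eq:target}
\end{align}
The model $\mu_i$ is the mean \eqref{eq:mean} for all training pairs $(\xh_n,\hat y_n)$ of episodes $1,\dots,i$.

By \eqref{eq:target}, the input of the observer \eqref{eq:obs} equals $\hat y_n-\hat f_i(t_n,\xh_n)$. Hence, \emph{each training input is a function of the preceding targets alone}. In exchange, the targets are slightly biased:
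\begin{align}
\hat y_n&=f(\xh_n)+s_n+\epsilon_n,\qquad s_n=g(t_n,\x_n)-g(t_n,\xh_n),\label{eq:shift}\\
\x-\xh&=\Hc\big(g(\cdot,\x(\cdot))-[g(t_n,\x_n)]\big)-\Hc[\epsilon_n].\label{eq:obserr}
\end{align}

\subsection{Transfer of Probabilistic Bounds}

Let $P$ be the actual joint law of $f$ and the targets. Let $Q$ be the law obtained when the targets are generated by $\hat y_n=f(\xh_n)+\epsilon_n$, while the inputs remain the same functions of the preceding targets. Under $Q$, the likelihood of $f$ is the same as for fixed inputs, so the usual GP posterior is exact. A change of measure of Girsanov type transfers its bounds to $P$.

\begin{lemma}\label{lem:transfer}
Let $\Sigma_i$ be the sum of $s_n^2/\son^2$ over episodes $1,\dots,i$. For every event $\mathcal E$ determined by $f$ and the targets of these episodes, and every $a>0$,
\begin{align*}
P(\mathcal E\cap\{\Sigma_i\le a\})\le\sqrt{\mathrm e^{a}Q(\mathcal E)}.
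\end{align*}
\end{lemma}
\begin{IEEEproof}
The trajectory of an episode is determined by $f$ and the compensation. Thus, $s_n$ is a function of $f$ and the preceding targets. The likelihood ratio of $P$ with respect to $Q$ is therefore $Z=\exp(M-\Sigma_i/2)$, where $M=\sum s_n(\hat y_n-f(\xh_n))/\son^2$. Integrating out the targets in reverse order gives $E_Q[\exp(2M-2\Sigma_i)]=1$. Since $Z^2=\exp(2M-2\Sigma_i)\exp(\Sigma_i)$, we obtain $E_Q[Z^2\mathbf 1_{\{\Sigma_i\le a\}}]\le\mathrm e^a$. The Cauchy-Schwarz inequality yields the claim.
\end{IEEEproof}

The observer averages the noise, so $s_n$ will be of order $n_i^{-1/2}$ up to a logarithm. Consequently, $\Sigma_i$ grows only polylogarithmically with the number of samples.

\section{Dependency of Learning Error Bounds on Probing}\label{sec:var}

\subsection{Design of the Probing Signal}

After its first period, an episode passes each point of the reference $D$ times. We choose the offsets of these passes such that they determine polynomials of degree $q$.

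\begin{lemma}\label{lem:probe}
There are a bounded, piecewise continuous signal $v$ on $[0,T_p]$ and $c_0\in(0,1]$ with the following property. If $t\in[0,T]$ and $\|\bm\zeta_j-\bm\psi(t+jT)\|\le c_0$ for $j=1,\dots,D$, then interpolation at $\bm\zeta_1,\dots,\bm\zeta_D$ by polynomials of total degree at most $q$ is uniquely solvable, and the coefficients of the Lagrange polynomials are bounded by $C$.
\end{lemma}
\begin{IEEEproof}
Choose $\bm\kappa$ such that $\At+\bm b\bm\kappa^T$ has the eigenvalues $\lambda_l=-(q+1)^{l-1}$, $l=1,\dots,d$, and use coordinates in an eigenbasis. Steer $\bm\psi$ from $\bm0$ to $(1,\dots,1)^T$ during $[0,T]$, and set $v=\bm\kappa^T\bm\psi$ afterwards. The monomial with multi-index $\bm m$ takes the value $\exp((t+(j-1)T)\bm m^T\bm\lambda)$ at $\bm\psi(t+jT)$. For total degree at most $q$, the numbers $\bm m^T\bm\lambda$ are distinct by uniqueness of expansions in base $q+1$. The interpolation matrix is thus an invertible Vandermonde matrix times an invertible diagonal matrix. By compactness of $[0,T]$, its inverse stays uniformly bounded under small perturbations of the nodes.
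\end{IEEEproof}

We set $\rho=1+\max_t\|\bm\psi(t)\|$ and define the tube and the event of successful probing by
\begin{align*}
\mathbb T_i=\bigcup_{t\in[0,T]}\B(\xr(t),\rho h_i),\qquad
\mathcal D_i=\Big\{\sup_{t\le T_p}\|\xh-\xr-h_i\bm\psi\|\le c_0h_i\text{ in episode }i\Big\}.
\end{align*}

\subsection{Bounds for the Posterior Variance}

Since the plant integrates the model error, we bound the variance of integrals along the reference. The proof uses local polynomial reproduction \cite{Wendland}. The additional half power in case (b) is analogous to the one in average-case quadrature \cite{Ritter}.

\begin{lemma}\label{lem:var}
Fix training inputs for which $\mathcal D_i$ holds. Then the posterior variance of $\int_0^tf(\xr(t'))\,\mathrm dt'$ is at most $Ch_i^{2p}\ell_i$ for all $t\in[0,T]$. The posterior variance of each partial derivative of $f$ is at most $Ch_i^{\alpha^2}$ on $\mathbb T_i$.
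\end{lemma}
\begin{IEEEproof}
We drop the index $i$ and construct estimators for (F1). For $t_m\in[0,T)$ and $j=1,\dots,D$, write $\xh(t_m+jT)=\xr(t_m)+h\bm\zeta_{mj}$. Let $\hat y_{mj}$ be the associated target and $L_{mj}$ the Lagrange polynomial from Lemma~\ref{lem:probe}. The functional
\begin{align*}
\Lambda_mf=f(\xr(t_m))-\sum_{j=1}^DL_{mj}(\bm0)f(\xr(t_m)+h\bm\zeta_{mj})
\end{align*}
has bounded coefficients, is supported in $\B(\xr(t_m),\rho h)$, and vanishes on polynomials of degree at most $q$. Taylor expansion of $\mathrm e^{\mathrm i\bm\omega^T\x}$ gives
\begin{align}\label{eq:Lam}
E(\Lambda_mf)^2\le C\int\min\{1,h\|\bm\omega\|\}^{2q+2}S(\mathrm d\bm\omega).
\end{align}
We estimate the integral by $T_s\sum_{t_m<t}\sum_jL_{mj}(\bm0)\hat y_{mj}$. The error consists of a Riemann sum error with variance at most $CT_s^2$, a noise term with variance at most $CT_s\le Ch^{2p}$, and $U=T_s\sum_{t_m<t}\Lambda_mf$. In case (a), \eqref{eq:Lam} is at most $Ch^{2p}$ because $q+1\ge p$. Hence, $EU^2\le Ch^{2p}$.

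In case (b), we have $2q+2\ge2\nu+1$, and \eqref{eq:Lam} is at most $Ch^{2\nu}$. Differentiating the integral in (F3) bounds each derivative of $k$ of order $2q+2$ at $\x\ne\bm0$ by
\begin{align*}
C\int_0^\infty u^{\nu-q-2}\mathrm e^{-c\|\x\|^2/u}\,\mathrm du\le C\|\x\|^{2\nu-2q-2}.
\end{align*}
Let $r=\|\xr(t_m)-\xr(t_{m'})\|$. For $r\ge4\rho h$, Taylor expansion in both arguments of the kernel gives $|E[\Lambda_mf\,\Lambda_{m'}f]|\le Ch^{2\nu}(h/r)^{2q+2-2\nu}$. For smaller $r$, we use the Cauchy-Schwarz inequality. In both ranges,
\begin{align}\label{eq:cov}
|E[\Lambda_mf\,\Lambda_{m'}f]|\le\frac{Ch^{2\nu+1}}{h+r}.
\end{align}
Since $\dot\x_{\mathrm{ref}}\neq\bm0$, the period splits into finitely many intervals on each of which some coordinate of $\xr$ is monotone with speed at least $c$. A ball of radius $R\ge h$ therefore contains $\xr(t_{m'})$ for at most $CR/T_s$ indices $m'$. Summing \eqref{eq:cov} over the $\mathcal O(\ell)$ dyadic ranges of $r$ yields $EU^2\le Ch^{2\nu+1}\ell=Ch^{2p}\ell$.

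Finally, let $\x\in\B(\xr(t),\rho h)$. We estimate $\nabla f(\x)$ by averaging $h^{-1}\sum_j\nabla L_{mj}(\bm0)\hat y_{mj}$ over the indices with $|t_m-t|\le h^\alpha$, of which there are at least $ch^{\alpha-2p}$. Without noise, each term is exact for affine functions. By \eqref{eq:holder}, its root mean squared distance from $\nabla f(\xr(t_m))$ is at most $Ch^\alpha$, and that from $\nabla f(\x)$ is at most $Ch^{\alpha^2}$. The averaged noise has variance at most $Ch^{2p-2-\alpha}\le Ch^\alpha$. This proves the second claim.
\end{IEEEproof}

\subsection{Probabilistic Learning Error Bound}

Let $\mathcal M_i$ be the event that
\begin{align}\label{eq:M}
\sup_{t\in[0,T]}\Big|\int_0^t(f-\mu_i)(\xr(t'))\,\mathrm dt'\Big|\le h_i^p\ell_i^3,\qquad
\sup_{\x\in\mathbb T_i}\|\nabla(f-\mu_i)(\x)\|\le\frac1{\ell_i}.
\end{align}

\begin{theorem}\label{th:learn}
Under Assumptions \ref{as:sys} and \ref{as:gp}, $P\big(\mathcal D_i\cap\mathcal M_i^c\cap\{\Sigma_i\le\ell_i^4/2\}\big)\le h_i$.
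\end{theorem}
\begin{IEEEproof}
Under $Q$, condition on the targets of episodes $1,\dots,i$, which determine $\mathcal D_i$. Then $f-\mu_i$ is a centered GP with the posterior covariance. By (F1) and \eqref{eq:holder}, its integral along the reference and its partial derivatives satisfy the increment condition of (F2). On $\mathcal D_i$, we apply (F2) with $u=2\ell_i^2$ and the variances from Lemma~\ref{lem:var}. The resulting thresholds are at most $Ch_i^p\ell_i^{5/2}$ and $Ch_i^{\alpha^2/2}\ell_i^2$, which imply \eqref{eq:M} for small $h_0$. Thus, $Q(\mathcal D_i\cap\mathcal M_i^c)\le2(d+1)\mathrm e^{-2\ell_i^4}\le\mathrm e^{-\ell_i^4}$. Lemma~\ref{lem:transfer} bounds the probability in question by $\mathrm e^{-\ell_i^4/4}\le h_i$.
\end{IEEEproof}

\section{Tracking Guarantees with Fixed Gains}\label{sec:upper}

\subsection{Tracking Error Bound}

The gradient bound in \eqref{eq:M} takes over the role of the gain condition in \cite{Source}. We define
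\begin{align*}
\chi(h)=h^p\log^4(1/h).
\end{align*}
For small $h_0$, this function is increasing and satisfies $\chi(h)\le h/2$ on $(0,h_0]$.

\begin{proposition}\label{prop:track}
Suppose that $\mathcal M_i$ holds. Apply \eqref{eq:ctrl} from $\bm e(0)=\bm0$ with compensation $\mu_i$, either with an amplitude $h'\in(0,h_i]$ on $[0,T_p]$, or with $h'=0$ on $[0,\infty)$. Then
\begin{align*}
\|\bm e-h'\bm\psi\|\le C\,\frac{\chi(h_i)+h'}{\ell_i},\qquad\|\bm e\|\le(\rho-\tfrac12)h_i,\qquad\|\dot\x\|\le C.
\end{align*}
\end{proposition}
\begin{IEEEproof}
With $g=f-\mu_i$ and $\z=\bm e-h'\bm\psi$, we have $\z=\Hc g(\xr)+\Hc(g(\x)-g(\xr))$. We integrate the first term by parts on each period and use \eqref{eq:M}. Since $\At$ is Hurwitz, the contributions of the periods decay geometrically, so $\|\Hc g(\xr)\|\le Ch_i^p\ell_i^3$ at all times. Up to any finite time before $\|\bm e\|$ exceeds $\rho h_i$, the gradient bound gives
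\begin{align*}
\sup\|\z\|\le Ch_i^p\ell_i^3+\frac\Gamma{\ell_i}\big(\sup\|\z\|+\rho h'\big).
\end{align*}
As $\Gamma/\ell_i\le1/2$, the first claim holds up to this time. It implies $\|\z\|\le h_i/2$ and hence the second claim, so $\|\bm e\|$ never reaches $\rho h_i$. Finally, \eqref{eq:M} bounds the mean of $g(\xr)$ and the gradient of $g$. Therefore, $|g|\le C$ on $\mathbb T_i$, which bounds $\dot\x=\dot\x_{\mathrm{ref}}+\At\bm e+\bm b(h'v+g(\x))$.
\end{IEEEproof}

A model learned with amplitude $h$ is thus accurate enough to probe with amplitude $\chi(h)$ in the next episode.

\subsection{Episodic Data Generation with Superlinear Convergence}

To start this recursion, we replay the measurements of the previous episode as a feedforward signal. This initial phase and its analysis by a weighted norm follow classical iterative learning control \cite{Arimoto}.

\begin{algo}\label{alg}
Let $i_0=\lceil2\ell_0\rceil$, and let $h_*$ be the largest $h\in(0,h_0]$ with $\chi(h)\le\bar e$.
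\begin{enumerate}
\item Run episodes $i=1,\dots,i_0$ with $h_i=h_0$. Use $\hat f_1=0$, and afterwards $\hat f_i=[y_n]$ with the measurements of episode $i-1$.
\item While $h_i>h_*$, run a further episode with $h_{i+1}=\max\{\chi(h_i),h_*\}$ and $\hat f_{i+1}=\mu_i$.
\item Return the controller \eqref{eq:final} with $\mu=\mu_{N_E}$, where $N_E$ is the index of the last episode.
\end{enumerate}
\end{algo}

In step 1, the compensation does not depend on the state, so $\hat y_n=y_n$. Hence, every $\hat f_i$ is a function of earlier targets, as required in Section~\ref{sec:data}.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:sys} and \ref{as:gp} hold, and let $\delta\in(0,1)$. For every sufficiently small $h_0$, chosen independently of $\bar e$, and every $\bar e\in(0,1)$, Algorithm~\ref{alg} achieves \eqref{eq:goal} after
\begin{align}\label{eq:NE}
N_E\le i_0+\Big\lceil\log_p^+\frac{2\log(1/\bar e)}{\ell_0}\Big\rceil
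\end{align}
episodes. For fixed $h_0$ and $\bar e\to0$, this bound is $\log\log(1/\bar e)/\log p+\mathcal O(1)$, and the total number of samples is $\mathcal O(\bar e^{-2}\log^8(1/\bar e))$.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: Bounds on $f$ and the noise.} By \eqref{eq:growth}, there are $L$ and a ball $\mathbb X$ around the origin with radius at least $\max\|\xr\|+2\Gamma L+1$, such that the event $\mathcal F=\{|f|,\|\nabla f\|\le L\text{ on }\mathbb X\}$ has probability at least $1-\delta/2$.

Let $\mathcal N_i$ be the event that $|\epsilon_n|\le\ell_i$ and $\|\Hc[\epsilon_n]\|\le\ell_ih_i^p$ at all sampling times of episode $i$. At each such time, $\Hc[\epsilon_n]$ is centered Gaussian with second moment at most $CT_s\le Ch_i^{2p}$. Thus, $P(\mathcal N_i^c)\le Ch_i^{-2p}\mathrm e^{-c\ell_i^2}\le h_i$. We work on $\mathcal F\cap\bigcap_i\mathcal N_i$ in Steps 2 and 3.

The impulse response $\mathrm e^{\At t}\bm b$ has bounded variation, so $\|\frac{\mathrm d}{\mathrm dt}\Hc w\|\le C\sup|w|$ for every $w$. This controls $\Hc[\epsilon_n]$ between sampling times. If $g(t,\x(t))$ changes at a rate of at most $C\ell_i$ within each sampling interval, \eqref{eq:obserr} therefore gives
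\begin{align}\label{eq:w}
\sup_{t\le T_p}\|\x-\xh\|\le C\ell_ih_i^p\le c_0h_i/2.
\end{align}

\emph{Step 2: Initial phase.} Let $\x^i$ be the trajectory of episode $i\le i_0$, let $\bm w^i$ be its observer error, and let $\z^i=\x^i-\xr-h_0\bm\psi$. The compensation is constant on sampling intervals and cancels in \eqref{eq:obserr}, so $\bm w^i=\Hc(f(\x^i)-[y_n])$. Consequently,
\begin{align}\label{eq:picard}
\z^1=\Hc f(\x^1),\qquad\z^i=\Hc\big(f(\x^i)-f(\x^{i-1})\big)+\bm w^{i-1}.
\end{align}
Assume that the earlier episodes stay in $\mathbb X$ and satisfy \eqref{eq:w}. As long as $\x^i\in\mathbb X$, \eqref{eq:picard} gives $\|\z^i\|\le2\Gamma L+h_0$. Thus, $\x^i$ keeps a distance of at least $1/2$ from the boundary of $\mathbb X$. Since $|\hat f_i|\le L+\ell_0$, we have $\|\dot\x^i\|\le C\ell_0$, so \eqref{eq:w} holds for episode $i$. By induction, this is true for all $i\le i_0$, and \eqref{eq:shift} gives $|s_n|\le C\ell_0h_0^p$.

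Let $\|\z\|_*=\sup_{t\le T_p}\mathrm e^{-\kappa t}\|\z(t)\|$ with $\kappa=3L\sup_t\|\mathrm e^{\At t}\bm b\|$. Since $\x^i-\x^{i-1}=\z^i-\z^{i-1}$, \eqref{eq:picard} yields
\begin{align*}
\|\z^i\|_*\le\tfrac13\big(\|\z^i\|_*+\|\z^{i-1}\|_*\big)+C\ell_0h_0^p.
\end{align*}
It follows that $\sup\|\z^{i_0}\|\le C(2^{-i_0}+\ell_0h_0^p)\le c_0h_0/2$, where we used $2^{-i_0}\le h_0^{2\log2}$ and $2\log 2>1$. Together with \eqref{eq:w}, this proves $\mathcal D_{i_0}$.

\emph{Step 3: Superlinear phase.} Let $i>i_0$ and suppose that $\mathcal M_{i-1}$ holds. Since $h_i\ge\chi(h_{i-1})$, Proposition~\ref{prop:track} gives $\|\bm e-h_i\bm\psi\|\le Ch_i/\ell_{i-1}\le c_0h_i/2$. It also shows that $\x\in\mathbb T_{i-1}$ and $\|\dot\x\|\le C$. Hence, \eqref{eq:w} holds, and $\mathcal D_i$ follows. Both $\x_n$ and $\xh_n$ lie in $\B(\xr(t_n),\rho h_{i-1})$, where $\|\nabla g\|\le1$. Therefore, $|s_n|\le C\ell_ih_i^p$.

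\emph{Step 4: Probability of failure.} After episode $i_0$, the amplitude is at least halved in every step except possibly the last. Thus, $i\le C\ell_i$ and $\sum_ih_i\le(i_0+2)h_0$. On $\mathcal F\cap\bigcap_i\mathcal N_i$, suppose that $i\ge i_0$ is the first index for which $\mathcal M_i$ fails. By Steps 2 and 3, $\mathcal D_i$ holds, and
\begin{align*}
\Sigma_i\le C\sum_{j\le i}n_j\ell_j^2h_j^{2p}\le C\ell_i^3\le\ell_i^4/2.
\end{align*}
Theorem~\ref{th:learn} and the union bound give $P(\mathcal M_{N_E}^c)\le\delta/2+2(i_0+2)h_0\le\delta$. On $\mathcal M_{N_E}$, Proposition~\ref{prop:track} with $h'=0$ yields $\|\bm e(t)\|\le\chi(h_*)\le\bar e$ for all $t\ge0$.

\emph{Step 5: Number of episodes and samples.} If $h_*=h_0$, then $N_E=i_0$. Otherwise, $\chi(h_*)=\bar e$ and $h_*\ge\bar e$. Let $a_j$ be the negative logarithm of the $j$th iterate of $\chi$ at $h_0$. Then $a_{j+1}=pa_j-4\log a_j$. Hence, $a_j\le p^j\ell_0$ and
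\begin{align*}
p^{-j}a_j\ge\ell_0-4\sum_{l\ge0}p^{-l-1}\log(p^l\ell_0)\ge\ell_0/2.
\end{align*}
The amplitude $h_*$ is reached at the latest when $a_j\ge\log(1/\bar e)$, which proves \eqref{eq:NE}. The number of samples is at most $C(i_0h_0^{-2p}+h_*^{-2p})$, and $h_*^{-2p}\le\bar e^{-2}\log^8(1/\bar e)$.
\end{IEEEproof}

As an example, consider a second-order system tracking a sinusoid, as in the simulations of \cite{Source}. For a Mat\'ern prior with $\nu=3/2$, episodes of four periods asymptotically double the number of accurate digits. For $\nu=5/2$, episodes of seven periods triple it. For the squared exponential kernel, every order $p$ is attained with sufficiently long episodes.

\section{Optimality of the Number of Episodes}\label{sec:lower}

We now show that the order $p=\nu+1/2$ cannot be exceeded. Throughout this section, Assumptions \ref{as:sys} and \ref{as:gp}(b) hold. Since unlimited gains give any accuracy without learning, some restriction on the controller is necessary.

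\begin{definition}
Let $G\ge\max\{2,T\}$. A feedback law $u=\pi(t,\x)$ is \emph{$G$-bounded} if it is measurable, $G$-Lipschitz in $\x$, and $|\pi(t,\bm0)|\le G$ for all $t\ge0$. In each episode, a \emph{$G$-bounded scheme} applies such a law during $[0,G]$. It chooses the law and the initial state as measurable functions of an independent random seed, all earlier trajectories, and the exact values of $f$ along them.
\end{definition}

Shorter episodes and noisy samples are covered, because a scheme can discard data and add noise. Enlarging $G$ enlarges the class. In Section~\ref{subsec:cells}, we therefore take $G$ to be an integer which is sufficiently large in terms of the problem data. The constants $C,c$ do not depend on $G$.

\subsection{Unexplored Parts of the Reference}\label{subsec:cells}

The exponent has a simple origin. In an unvisited ball of diameter $h$, the function $f$ is uncertain by $h^\nu$, so crossing the ball deflects the state by $h^{\nu+1}$. About $1/h$ independent deflections add up to $h^{\nu+1/2}$, and the next trajectory should leave gaps of this size. We now make this argument rigorous.

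A periodic reference with nonvanishing velocity cannot move on a line. Hence, there are a unit vector $\bm c\perp\bm b$ and a point $\z_*$ of the reference with $\bm c^T\bm A\z_*>0$. Fix $r_0>0$ such that $\bm c^T\bm A\x\ge c$ on $\B_3$, where $\B_l=\B(\z_*,lr_0)$. Inside $\B_3$, the \emph{clock} $\bm c^T(\x-\z_*)$ increases at a rate of at least $c$, regardless of $u$ and $f$. We parameterize a short arc of the reference in $\B(\z_*,r_0/2)$ by its clock value as $\z(s)$, $|s|\le s_0$. This map has a Lipschitz constant $L_z\ge1$.

We redefine the scales by
\begin{align}\label{eq:scales}
h_1=G^{-50},\qquad h_{i+1}=G^{-25i}h_i^p/\ell_i,\qquad\ell_i=\log(1/h_i).
\end{align}
They satisfy $h_i\le G^{-25(i+1)}$ and $\ell_{i+1}\le(p+2)\ell_i$. The \emph{cells} of level $i$ are the balls $\B(\z(jh_i),h_i/2)$ for the integers $j$ with $|j|h_i\le(1-2^{-i})s_0$. The interiors of these cells have disjoint ranges of clock values. Let $\mathbb J_i$ contain the indices of the cells of level $i$ which are not visited in episodes $1,\dots,i-1$.

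Bump functions are a standard tool in lower bounds for kernel methods, see, e.g., \cite{Scarlett}. Here, we extract them from the prior itself. Fix a smooth $\varphi:\R^d\to[0,1]$ which equals $1$ on $\B(\bm0,1/4)$ and vanishes outside $\B(\bm0,1/3)$.

\begin{lemma}\label{lem:bumps}
Fix a level with scale $h$, and let $\varphi_j(\x)=G^{-1}h^\nu\varphi((\x-\z(jh))/h)$ for its cells. Then $f$ has the same law as $f_0+\sum_j\xi_j\varphi_j$, where the $\xi_j$ are independent standard normal variables and $f_0$ is a GP independent of them.
\end{lemma}
\begin{IEEEproof}
As the supports are disjoint, $\|\sum_ja_j\varphi_j\|^2_{H^m}\le CG^{-2}h^{2\nu+d-2m}\sum_ja_j^2$ for $m=0$ and $m=\lceil\nu+d/2\rceil$. H\"older's inequality in the Fourier domain extends this to $m=\nu+d/2$. By (F3), the map $(a_j)\mapsto\sum_ja_j\varphi_j$ into the RKHS has norm at most one for large $G$. Applying its adjoint to linear combinations of kernel sections shows that $k(\x-\x')-\sum_j\varphi_j(\x)\varphi_j(\x')$ is positive semidefinite. We take this as the kernel of $f_0$.
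\end{IEEEproof}

Let $\mathcal F_G=\{|f|,\|\nabla f\|\le G\text{ on }\B_3\}$ and $\mathcal U_i=\{h_i|\mathbb J_i|\ge G^{-i}\}$. The next result shows that unvisited cells persist from one level to the next.

\begin{proposition}\label{prop:gaps}
Every $G$-bounded scheme satisfies $P(\mathcal F_G\cap\mathcal U_i\cap\mathcal U_{i+1}^c)\le h_i$ for all $i\ge1$.
\end{proposition}
\begin{IEEEproof}
We write $h=h_i$, $\ell=\ell_i$ and set
\begin{align*}
\eta=Gh_{i+1},\quad\tau=G^{-3},\quad\gamma=G^{-5},\quad B=\lceil G^{11}\ell\rceil,\quad n=\lfloor G^{-i}/(hB)\rfloor.
\end{align*}
Since $h\ell\le\sqrt h$, we have
\begin{align}\label{eq:params}
n\ge\frac{G^{-i}}{2hB}\ge\frac{G^{-i-12}}{h\ell},\qquad\gamma n\ge2,\qquad3\eta\le\frac h{16}.
\end{align}

\emph{Step 1: Conditioning.} We represent $f$ as in Lemma~\ref{lem:bumps} and fix an index set $\mathbb J$ with $h|\mathbb J|\ge G^{-i}$. If $\mathbb J_i=\mathbb J$, then changing $(\xi_j)_{j\in\mathbb J}$ changes neither the first $i-1$ trajectories nor the observations. This follows from uniqueness of solutions and induction over the episodes. Hence, the event $\{\mathbb J_i=\mathbb J\}$, and on it the law $\pi$ of episode $i$, are determined by $f_0$, the seed and $(\xi_j)_{j\notin\mathbb J}$. We condition on values of these variables for which the event occurs.

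Split the $nB$ smallest elements of $\mathbb J$, in increasing order, into $B$ blocks of size $n$. For block $\beta$, define $\zeta_\beta=n^{-1/2}\sum_j\xi_j$ and $\Phi_\beta=n^{-1/2}\sum_j\varphi_j$, with sums over the block. We also condition on the component of $(\xi_j)_{j\in\mathbb J}$ orthogonal to these $B$ block directions. Then $\pi$ is fixed, and $f$ is a fixed function plus $\sum_\beta\zeta_\beta\Phi_\beta$ with independent standard normal $\zeta_\beta$.

The \emph{core} of cell $j$ is the interval $|s-jh|\le h/(8L_z)$. Let $\mathbb F_\beta$ be the union of the cores of block $\beta$, which has measure $w=nh/(4L_z)$. Let $\mathbb S_\beta$ be the convex subset of $\B_3$ on which the clock is at most $(j_\beta+1/2)h$, where $j_\beta$ is the last index of the block. We call the block \emph{tame} if $|f|,\|\nabla f\|\le G$ on $\mathbb S_\beta$. In this case, solutions have speed at most $CG$ in $\mathbb S_\beta$.

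\emph{Step 2: A single test segment.} Fix a starting time $t_0$ and a starting point in $\B_2$. The \emph{test segment} is the solution under $\pi$ on $[t_0,t_0+\tau]$, stopped when it leaves $\B_3$. It \emph{hits} $s$ if it comes within $3\eta$ of $\z(s)$. Let $\mathbb H_\beta$ be the set of hit points in $\mathbb F_\beta$. Set $Y_\beta=|\mathbb H_\beta|/w$ if the block is tame, and $Y_\beta=0$ otherwise. Hits of $\mathbb F_\beta$ occur in $\mathbb S_\beta$, the segment cannot return to this set, and the bumps of later blocks vanish on it. Thus, $Y_\beta$ depends only on $\zeta_1,\dots,\zeta_\beta$. We claim that
\begin{align}\label{eq:claim}
E[Y_\beta\mid\zeta_1,\dots,\zeta_{\beta-1}]\le2\gamma.
\end{align}

Call $s\in\mathbb H_\beta$ \emph{late} if $|\mathbb H_\beta\cap(-\infty,s)|\ge\gamma w$. The hit points which are not late have measure at most $\gamma w$. Suppose that the block is tame and a late point $s$ is hit at time $t_1$. Before that, the segment has hit the cores of at least $\gamma n-1\ge\gamma n/2$ other cells of the block. In each of them, it came within $3h/16$ of the center, and then traveled a distance of at least $h/16$ in the region where $\varphi_j=G^{-1}h^\nu$. With \eqref{eq:params}, this gives
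\begin{align}\label{eq:kick}
\int_{t_0}^{t_1}\Phi_\beta(\x(t))\,\mathrm dt\ge c\,\gamma\sqrt n\,G^{-2}h^{\nu+1}\ge G^{-15i}h^p/\ell.
\end{align}

Now fix $s$ and $\zeta_1,\dots,\zeta_{\beta-1}$. Let $\zeta,\zeta'$ be two values of $\zeta_\beta$ for which the block is tame and $s$ is late. Denote the segments by $\x,\x'$, labeled such that their hitting times satisfy $t_1\le t_2$. Define
\begin{align*}
\bm\Delta=\x-\x',\qquad W(t)=(\zeta-\zeta')\int_{t_0}^t\Phi_\beta(\x(t'))\,\mathrm dt',\qquad W_1=|W(t_1)|.
\end{align*}
Both segments lie in $\mathbb S_\beta$ up to their hitting times. Therefore, $\|\bm\Delta(t)-\bm bW(t)\|\le CG\int_{t_0}^t\|\bm\Delta\|\,\mathrm dt'$ for $t\le t_1$. Since $|W|$ is nondecreasing, Gr\"onwall's inequality yields
\begin{align}\label{eq:Delta}
\|\bm\Delta(t_1)-\bm bW(t_1)\|\le CG\tau W_1=CG^{-2}W_1.
\end{align}
Both segments hit $s$, so $\x'(t_2)-\x'(t_1)$ differs from $\bm\Delta(t_1)$ by at most $6\eta$. Taking the inner product with $\bm c\perp\bm b$ and using the rate of the clock, we obtain $t_2-t_1\le C(\eta+G^{-2}W_1)$. The speed bound then gives
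\begin{align*}
\|\bm\Delta(t_1)\|\le6\eta+CG(t_2-t_1)\le CG\eta+CG^{-1}W_1.
\end{align*}
For large $G$, comparison with \eqref{eq:Delta} shows $W_1\le CG\eta$. By \eqref{eq:scales} and \eqref{eq:kick}, it follows that $|\zeta-\zeta'|\le CG^{2-10i}\le\gamma$. The values of $\zeta_\beta$ for which the block is tame and $s$ is late thus have probability at most $\gamma$. Integration over $s\in\mathbb F_\beta$ proves \eqref{eq:claim}. As $Y_\beta\in[0,1]$, the Azuma-Hoeffding inequality gives
\begin{align}\label{eq:azuma}
P\Big(\sum_\beta Y_\beta>3\gamma B\Big)\le\mathrm e^{-\gamma^2B/2}\le h^{G/2}.
\end{align}

\emph{Step 3: The whole episode.} Consider the test segments which start at one of the $G^4$ times $0,\tau,\dots,G-\tau$ in a point of an $\eta$-net of $\B_2$ of size at most $C\eta^{-d}$. Their number is at most $h^{-C}$. By \eqref{eq:azuma}, with probability at least $1-h$ all of them satisfy $\sum_\beta Y_\beta\le3\gamma B$. Assume this and $\mathcal F_G$, so that all blocks are tame.

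Cut the actual trajectory of episode $i$ into $G^4$ pieces of duration $\tau$. By the speed bound, a piece which meets $\B_1$ starts in $\B_2$, and neither it nor any test segment leaves $\B_3$. By Gr\"onwall's inequality, such a piece stays within $2\eta$ of a test segment. Hence, the points $s\in\bigcup_\beta\mathbb F_\beta$ for which the trajectory meets $\B(\z(s),\eta)$ have measure at most $3G^4\gamma Bw\le Bw/2$. By \eqref{eq:params}, the remaining points have measure at least $Bw/2\ge G^{-i}/(16L_z)\ge G^{-i-1}$.

For a remaining point $s$, let $j'h_{i+1}$ be the nearest multiple of $h_{i+1}$. Since $h\le2^{-i-1}s_0$, the index $j'$ belongs to a cell of level $i+1$. This cell lies in $\B(\z(s),\eta)$, which in turn lies in a cell from $\mathbb J$. It is therefore not visited in episodes $1,\dots,i$. Each $j'$ accounts for a measure of at most $h_{i+1}$, so $\mathcal U_{i+1}$ holds. Averaging over the conditioning and summing over $\mathbb J$ concludes the proof.
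\end{IEEEproof}

\subsection{Lower Bound and Dependency on the Gain}

\begin{theorem}\label{th:lower}
Let Assumptions \ref{as:sys} and \ref{as:gp}(b) hold, and let $\delta\in(0,1)$. There is a constant $C$ such that for every $G\ge\max\{2,T\}$ and every $G$-bounded scheme, with probability at least $1-\delta$, the tracking error in every episode $i\ge1$ satisfies
\begin{align*}
\sup_{t\in[0,T]}\|\bm e(t)\|\ge G^{-C(\nu+1/2)^i}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Replacing $G$ by the maximum of $\lceil G\rceil$ and a large integer constant only changes $C$. Then $\mathcal U_1$ holds, $P(\mathcal F_G)\ge1-\delta/2$ and $\sum_ih_i\le\delta/2$. By Proposition~\ref{prop:gaps}, all $\mathcal U_i$ hold with probability at least $1-\delta$. In this case, episode $i$ avoids a cell of level $i+1$, whose center is visited by the reference during $[0,T]$. The tracking error at that time exceeds $h_{i+1}/2$.

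It remains to bound the scales. From $\ell_i\le50(p+2)^i\log G$ and \eqref{eq:scales}, we get $\ell_{i+1}\le p\ell_i+Ci\log G$. Dividing by $p^{i+1}$ and summing gives $\ell_i\le Cp^i\log G$, which proves the claim.
\end{IEEEproof}

Let $N_E^*(\bar e,G)$ be the least number of episodes after which some $G$-bounded scheme returns a $G$-bounded law satisfying \eqref{eq:goal} for $\bm e(0)=\bm0$. The two theorems determine this number.

\begin{corollary}\label{cor:tradeoff}
Under Assumptions \ref{as:sys} and \ref{as:gp}(b), there are constants $G_0$ and $C$ such that for all $G\ge G_0$ and $\bar e\in(0,1)$,
\begin{align*}
\Big|N_E^*(\bar e,G)-\log^+_{\nu+1/2}\frac{\log(1/\bar e)}{\log G}\Big|\le C.
\end{align*}
\end{corollary}
\begin{IEEEproof}
For the lower bound, regard the run of the returned law as episode $N_E^*+1$, and apply Theorem~\ref{th:lower} with $(1-\delta)/2$ in place of $\delta$. Its event intersects the one in \eqref{eq:goal}, so $\log(1/\bar e)\le Cp^{N_E^*+1}\log G$.

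For the upper bound, we return to the notation of Section~\ref{sec:upper}. In Algorithm~\ref{alg}, let the controller evaluate $\mu_i$ at the projection of $\x$ onto $\B(\xr(t),\rho h_i)$, and replace any law which is not $G$-bounded by zero. Consider the event of probability at least $1-\delta$ on which $\mathcal F$, all $\mathcal N_i$ and all $\mathcal M_i$ with $i\ge i_0$ hold. There, the projection is inactive, $|\mu_i|,\|\nabla\mu_i\|\le C$ on $\mathbb T_i$, and the replayed signals are bounded by $L+\ell_0$. For fixed $h_0$ and $G\ge G_0$, the modifications thus have no effect on this event. By \eqref{eq:NE}, this proves the claim for $G$ in any bounded range above $G_0$.

For large $G$, set $\lambda=G^{1/(2d)}$, $h_0=\lambda^{-1/2}$ and $i_0=1$. In the first episode, let the controller and the observer use the gain $\bm\theta_\lambda$ which places all poles at $-\lambda$. Replace $v$ by $v+(\bm\theta_\lambda-\bm\theta)^T\bm\psi$, which leaves $\bm\psi$ unchanged. This law is $G$-bounded since $\|\bm\theta_\lambda\|\le C\lambda^d=C\sqrt G$. In companion coordinates, the components of the impulse response have the Laplace transforms $s^{l-1}/(s+\lambda)^d$, $l=1,\dots,d$. The impulse response is therefore bounded by $C\mathrm e^{-\lambda t/2}$, and its derivative by $C\lambda\mathrm e^{-\lambda t/2}$. Hence, Step 1 of the proof of Theorem~\ref{th:upper} holds uniformly in $\lambda$. On $\mathcal F\cap\mathcal N_1$, we have $\|\bm e-h_0\bm\psi\|\le C/\lambda=Ch_0^2$ and $\|\dot\x\|\le C$. This gives \eqref{eq:w}, $\mathcal D_1$ and $|s_n|\le C\ell_0h_0^p$, which are the conclusions of Step 2. Steps 3 to 5 apply with the gain $\bm\theta$ and yield \eqref{eq:NE} with $i_0=1$ and $\ell_0=(\log G)/(4d)$.
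\end{IEEEproof}

For fixed $G$, this is \eqref{eq:main}. Gains and episode lengths which grow polylogarithmically in $1/\bar e$ do not change the leading term. Moreover, the upper bound uses only noisy samples, so exact measurements save at most a constant number of episodes.

\section{Conclusion}\label{sec:conc}

We have shown that episodic GP learning with a vanishing probing signal reaches any tracking accuracy with a fixed gain and a doubly logarithmic number of episodes. For Mat\'ern priors and references which never come to rest, the order of convergence is $\nu+1/2$. No scheme with bounded gains, feedforward inputs and episode length can save more than a constant number of episodes. The optimal count remains open for the squared exponential kernel, and for episodes shorter than the $D+1$ periods used here.

\end{document}
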